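# Uniform Limit Theorems for Particle Filters That Share Their Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter that is run at every parameter value with the same random numbers is a discontinuous random function of the parameter. This paper proves that, for bounded weights and test functions, this function is uniformly consistent under the conditions of the classical uniform law of large numbers. The stochastic equicontinuity assumed by Brown (2020) follows. Finer behavior depends on the order in which particles are listed for resampling. If they are sorted along a Hilbert curve, a functional central limit theorem holds in every state dimension, and for stable models consistency is uniform in the parameter and in time together. Without sorting, both statements fail. In nondegenerate models the uniform error with $N$ particles is then of exact order $\sqrt{\log N/N}$, and we identify the constant.

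## 1. Introduction

### 1.1 Overview

When the parameters of a state-space model are unknown, a particle filter is seldom run only once. Its output is averaged or optimized over the parameter, and one would like it to be accurate at all parameter values simultaneously. For ordinary simulators there is a standard recipe: hold the random numbers fixed and apply empirical process theory (McFadden, 1989; Pakes and Pollard, 1989).

That theory does not apply directly to particle filters. Resampling makes each particle depend on all earlier weights, so moving the parameter changes the sample itself as well as the function averaged over it. To prove consistency of his particle swarm filter, Brown (2020) had to assume that the filter is stochastically equicontinuous in the parameter (his Assumption 9). He observed that this seems hard to check in general.

This paper establishes when the property holds. Theorem 1 shows that, at the level of the law of large numbers, it follows from compactness and almost sure continuity of the simulator. No smoothness is needed, and discrete states are allowed. Beyond that level, the answer depends on whether the particles are sorted before resampling.

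| | Unsorted | Sorted |
|---|---|---|
| Uniform error at a fixed time | $\sqrt{\log N/N}$ (Theorems 2, 4) | $1/\sqrt N$ (Theorem 3) |
| Functional central limit theorem | fails (Theorem 4) | holds (Theorem 3) |
| Consistency uniform in parameter and time, for stable models | can fail (Theorem 5) | holds (Theorem 5) |

Under multinomial resampling the two algorithms have the same distribution at each single parameter value. No pointwise theory can therefore tell them apart.

### 1.2 Related Work

Laws of large numbers and central limit theorems at a fixed parameter are classical (Del Moral, 2004; Chopin, 2004). Del Moral and Ledoux (2000) make them uniform over test functions, which involves only one particle system. Brown (2020) suggests verifying his assumption with exponential inequalities, but these control only finitely many parameter values at a time. Olsson and Rydén (2008) analyze particle likelihood estimators by running the filter on a finite grid and interpolating.

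Fixing the random numbers is common in applications (for example, Fernández-Villaverde and Rubio-Ramírez, 2007), and the resulting discontinuity is well known (Kantas et al., 2015, Section 5.1.1). One response is to change the estimator so that it becomes continuous. This has been done by importance sampling (Hürzeler and Künsch, 2001), by interpolation for scalar states (Malik and Pitt, 2011), and by regularized transport (Corenflos et al., 2021).

A second response is to keep the estimator and order the particles spatially, with a tree (Lee, 2008) or a Hilbert curve (Gerber and Chopin, 2015; Deligiannidis et al., 2018). Gerber et al. (2019) prove a central limit theorem for Hilbert-ordered stratified resampling at one parameter value. Jacob et al. (2016) and Jasra and Yu (2018) study coupled pairs of filters. We know of no earlier uniform law of large numbers or functional central limit theorem over a continuum of parameters for either form of the discontinuous filter.

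Section 2 defines the algorithms, Section 3 contains the results, and Section 4 checks the assumptions on examples. The lemmas are proved in the Appendix.

## 2. Definitions and Algorithms

### 2.1 General Notation

All spaces are standard Borel and all maps are Borel, so suprema over the parameter are universally measurable. Euclidean spaces carry the maximum norm, and $\mu(h)=\int h\,d\mu$. For functions $k_\theta$, we write $\operatorname{osc}_Bk$ for the pointwise diameter of $\{k_\theta:\theta\in B\}$. Positive constants $c,C$ never depend on $N$.

Events hold *with overwhelming probability* (w.o.p.) if, for every $p$, they fail with probability $O(N^{-p})$, uniformly in their indices. Polynomially many such events may be intersected. If bounded variables $\xi_v$ each satisfy $|\xi_v|\le N^{-c}$ w.o.p., then $\int|\xi_v|\,\nu(dv)\le N^{-c}+N^{-1}$ w.o.p. for any probability measure $\nu$, by Fubini's theorem and Markov's inequality.

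### 2.2 State-Space Models

The observations are fixed and suppressed. The parameter $\theta$ lies in a compact metric space $\Theta$. States in $\mathsf X$ are simulated from a fixed point $x_0$ by
$$x_t=\psi_t(\theta,x_{t-1},v_t),$$
where the $v_t$ are independent with law $\nu$. Write $M_th(x)=\int h(\psi_t(\theta,x,v))\,\nu(dv)$.

The weight $g_t(\theta,x)$ and the test function $f(\theta,x)$ are bounded. We scale them so that $0\le g_t\le1$ and $|f|\le1$, and we assume that $g_t$ is positive at every reachable state. General proposal kernels are included by taking two consecutive states as the state.

A *noise path* is a vector $z=v_{1:t}$. It leads to a state $x_t(\theta,z)$, and we put
$$G_t(\theta,z)=g_t(\theta,x_t(\theta,z)),\qquad F(\theta,z)=f(\theta,x_T(\theta,z)).$$

### 2.3 Quantities of Interest

Starting from $\phi_{\theta,0}=\delta_{x_0}$, the predictive law, the filtering law and the likelihood are
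$$\eta_{\theta,t}=\phi_{\theta,t-1}M_t,\qquad \phi_{\theta,t}(h)=\frac{\eta_{\theta,t}(g_th)}{\eta_{\theta,t}(g_t)},\qquad L_{\theta,t}=\prod_{s\le t}\eta_{\theta,s}(g_s).$$
Forecasts are expectations $\phi_{\theta,T}(f)$. We drop $\theta$ when no confusion can result.

### 2.4 Particle Filters

Draw, once and for all, independent variables $V_t^j\sim\nu$ and $U_t^j$ for $1\le j\le N$. For *multinomial* resampling, $U_t^j$ is uniform on $(0,1]$. For *stratified* resampling, it is uniform on $((j-1)/N,j/N]$. Results cover both schemes unless one is named.

**Algorithm 1.** Set $\hat P_{\theta,0}\equiv x_0$. For $t=1,2,\dots$:

1. Set $X_t^j(\theta)=\psi_t(\theta,\hat P_{\theta,t-1}(U_t^j),V_t^j)$ for each $j$.
2. Split $(0,1]$ into consecutive intervals, one for each particle, with lengths proportional to $g_t(\theta,X_t^j(\theta))$.
3. Let $\hat P_{\theta,t}(u)$ be the position of the particle whose interval contains $u$.

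We call $\hat P_{\theta,t}$ the *parent map*. Let $\hat\eta_{\theta,t}$ be the empirical measure of the particles, and define $\hat\phi_{\theta,t}$ and $\hat L_{\theta,t}$ from it as in Section 2.3. The error is
$$e_T(\theta)=\hat\phi_{\theta,T}(f)-\phi_{\theta,T}(f).$$

The *unsorted* filter lists the intervals in the order $j=1,\dots,N$.

The *sorted* filter requires $\mathsf X\subset[0,1]^D$. For each level $m$, partition $[0,1]^D$ into dyadic cubes of side $2^{-m}$. Order the cubes so that the children of an earlier cube precede the children of a later one. This induces a total order on points, and the intervals are listed in that order. The Hilbert order, the Morton order and the usual order on $[0,1]$ are examples.

## 3. Theoretical Results

The horizon $T$ is fixed until Section 3.6.

### 3.1 Assumptions and Definitions

Let $\mathcal F_t$ be generated by the random numbers up to time $t$. For an $\mathcal F_{t-1}$-measurable function $k(u,v)$, set
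$$\mathbb G_t(k)=\sqrt N\Big\{\frac1N\sum_jk(U_t^j,V_t^j)-\iint k\,du\,d\nu\Big\}.$$
Define
$$h_{\theta,T}=\frac{g_T\,(f-\phi_T(f))}{\eta_T(g_T)},\qquad h_{\theta,t}=\frac{g_t\,M_{t+1}h_{\theta,t+1}}{\eta_t(g_t)},$$
$$H_{\theta,t}(x,v)=h_{\theta,t}(\psi_t(\theta,x,v)),\qquad \hat k_{\theta,t}(u,v)=H_{\theta,t}(\hat P_{\theta,t-1}(u),v).$$
The sequence $(\hat L_{t-1}/L_{t-1})\,\hat\eta_t(h_t)$ is a centered martingale that ends at $(\hat L_T/L_T)\,e_T$. Summing its increments gives the usual decomposition (Del Moral, 2004):
$$\sqrt N\,e_T(\theta)=\sum_{t=1}^T\frac{\hat L_{t-1}L_T}{L_{t-1}\hat L_T}\,\mathbb G_t(\hat k_{\theta,t}).\tag{1}$$

The *mean modulus* of a function $H(\theta,x,v)$ is
$$\omega_H(\delta)=\sup_{\theta,x}\int\operatorname{diam}\{H(\theta',x',v):|\theta'-\theta|\vee|x'-x|\le\delta\}\,\nu(dv).$$
Let $\mathcal H_t(\beta)$ consist of the functions $h(\theta,x)$ with $|h|\le1$ and $\omega_{h\circ\psi_t}(\delta)\le\delta^\beta$ for all $\delta$.

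The *size* of a set $B$ of pairs $(\theta,P)$, where $P:(0,1]\to\mathsf X$, is $\int_0^1\operatorname{diam}\{(\theta,P(u)):(\theta,P)\in B\}\,du$. If $\omega_H(\delta)\le C\delta^\beta$ with $\beta\le1$, then Jensen's inequality gives
$$\iint\operatorname{osc}_BH(\theta,P(u),v)\,du\,d\nu\le C\operatorname{size}(B)^\beta.\tag{2}$$

Assumption 1 is the classical condition for a uniform law of large numbers with independent samples (Newey and McFadden, 1994, Lemma 2.4). Assumption 2 is of the kind used for functional central limit theorems (Andrews, 1994). Both allow the simulator to jump. Assumption 3 concerns sorting. Assumptions 4 and 5 are used only for the exact constant, and Assumption 6 only for uniformity in time.

**Assumption 1.** For each $\theta$, the functions $G_1(\cdot,z),\dots,G_T(\cdot,z),F(\cdot,z)$ are continuous at $\theta$ for $\nu^{\otimes T}$-almost every $z$.

**Assumption 2.** The sets $\Theta\subset\mathbb R^d$ and $\mathsf X\subset[0,1]^D$ are compact. For some $\Lambda\ge1$ and $\alpha\in(0,1]$, the mean moduli of $\psi_t$, $g_t\circ\psi_t$ and $f\circ\psi_t$ are at most $\Lambda\delta^\alpha$.

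**Assumption 3.** For all $t,\theta,x,\delta$ and $m\ge1$, the point $\psi_t(\theta,x,V)$ lies within $\delta$ of a level-$m$ cube other than its own with probability at most $\Lambda^m\delta^\alpha$.

**Assumption 4.** The set $\Theta\subset\mathbb R^d$ is convex with nonempty interior, $g_t\ge\gamma>0$, and $G_t$ and $F$ are Lipschitz in $\theta$, uniformly in $z$.

**Assumption 5.** The parameter affects the first weight, and the parent affects every later weight. That is, for some $\kappa>0$, all $\theta,\theta'$ and $2\le t\le T$,
$$\operatorname{Var}_\nu\log\frac{G_1(\theta,\cdot)}{G_1(\theta',\cdot)}\ge\kappa|\theta-\theta'|^2,\qquad \int\operatorname{Var}_{\phi_{\theta,t-1}}\big[g_t(\theta,\psi_t(\theta,\cdot,v))\big]\,\nu(dv)\ge\kappa .$$

**Assumption 6.** Assumption 2 holds for all $t$ with the same constants, and $g_t\ge\gamma>0$. Two exact filters started from any two laws at time $s$ give expectations of $f$ at time $s+n$ whose difference tends to zero as $n\to\infty$, uniformly in $\theta$, $s$ and the laws.

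### 3.2 Uniform Consistency

The proof shows that only $e^{o(N)}$ genealogies occur as $\theta$ ranges over $\Theta$. It rests on the following count.

**Lemma 1.** *Let $q$ be a probability vector in $\mathbb R^N$ and let $0<\epsilon<1$. The probability vectors $p$ with $\|p-q\|_1\le\epsilon^2$ can be divided into at most $e^{N\rho(\epsilon)}$ classes, within which each partial sum $p_1+\dots+p_k$ varies by at most $2\epsilon/N$. Here $\rho(\epsilon)=\epsilon\log\frac1\epsilon+\log\frac{1+\epsilon}{1-\epsilon}$.*

**Theorem 1.** *Under Assumption 1, the unsorted filter satisfies*
$$\sup_\theta|e_T(\theta)|+\sup_\theta|\hat L_{\theta,T}-L_{\theta,T}|\overset{p}{\to}0 .$$
*In particular, $\theta\mapsto\hat\phi_{\theta,T}(f)$ is stochastically equicontinuous.*

*Proof.* Let $Z_t^j(\theta)$ be the noise path along the ancestral line of particle $j$. Put $Z_t(\theta)=(Z_t^j(\theta))_j$, and let $\hat\lambda_{\theta,t}$ be the empirical measure of these paths. Let $\lambda_{\theta,t}$ have density $G_1\cdots G_{t-1}/L_{\theta,t-1}$ with respect to $\nu^{\otimes t}$. By dominated convergence, $L_{\theta,t}$ and $\phi_{\theta,T}(f)$ are continuous in $\theta$. Since $L_{\theta,t}>0$, the densities are uniformly bounded.

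We prove two statements by induction:

- $(a_t)$ $N^{-1}\log\#\{Z_t(\theta):\theta\in\Theta\}\overset p\to0$.
- $(b_t)$ $\sup_\theta|\hat\lambda_{\theta,t}(h)-\lambda_{\theta,t}(h)|\overset p\to0$ for each bounded measurable $h(z)$.

Both hold for $t=1$, because $Z_1$ does not depend on $\theta$. Suppose they hold for $t$.

*Dependence on $\theta$.* Let $h(\theta,z)$ be bounded and continuous in the sense of Assumption 1, and let $\delta>0$. By dominated convergence and compactness, finitely many balls $B_i$, with centers $\theta_i$, cover $\Theta$ and satisfy $\sup_\theta\lambda_{\theta,t}(\operatorname{osc}_{B_i}h)\le\delta$. By $(b_t)$, with probability tending to one,
$$\sup_{\theta,i}\hat\lambda_{\theta,t}(\operatorname{osc}_{B_i}h)\le2\delta .\tag{3}$$
Hence $(b_t)$ extends to such functions. In particular, $\inf_\theta\hat\lambda_{\theta,t}(G_t)\ge c$ with probability tending to one.

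*Classes of parameters.* Fix $\epsilon$, write $\rho=\rho(\epsilon)$, and use (3) with $h=G_t$ and $\delta$ small. For $\theta\in B_i$, the normalized weight vector is then within $\ell^1$ distance $\epsilon^2$ of the normalization of $(G_t(\theta_i,Z_t^j(\theta)))_j$. The latter vector depends only on $i$ and $Z_t(\theta)$.

By $(a_t)$ and Lemma 1, with probability tending to one, $\Theta$ splits into at most $e^{2N\rho}$ classes determined by $\mathcal F_t$. Within a class, $Z_t(\theta)$ is constant and each interval endpoint varies by at most $2\epsilon/N$.

Condition on $\mathcal F_t$ and choose a representative of one class. Let $n_j$ count its $N$ right endpoints that lie within $2\epsilon/N$ of $U_{t+1}^j$. The $n_j$ are independent and $\sum_j\mathbb En_j\le4\epsilon N$. As $\theta$ ranges over the class, particle $j$ has at most $1+n_j$ possible parents.

*Proof of $(a_{t+1})$.* The class produces at most $\prod_j(1+n_j)$ values of $Z_{t+1}$, and this product has mean at most $e^{4\epsilon N}$. Sum over the classes, apply Markov's inequality, and let $\epsilon\to0$.

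*Proof of $(b_{t+1})$.* Let $|h|\le1$. Within the class, $\hat\lambda_{\theta,t+1}(h)$ differs from its value at the representative by at most $2N^{-1}\sum_j1\{n_j>0\}$. The conditional means differ by at most $8\epsilon$.

Apply Hoeffding's inequality, with deviation $3\sqrt\rho$, to the representative and to $N^{-1}\sum_j1\{n_j>0\}$. Except with probability $3e^{-4N\rho}$, the value $\hat\lambda_{\theta,t+1}(h)$ is within $16\epsilon+9\sqrt\rho$ of its conditional mean throughout the class. This survives a union bound over the classes.

The conditional mean is $\hat\lambda_{\theta,t}(G_t\bar h)/\hat\lambda_{\theta,t}(G_t)$, where $\bar h(z)=\int h(z,v)\,\nu(dv)$. It converges uniformly to $\lambda_{\theta,t+1}(h)$ by the extension of $(b_t)$. Letting $\epsilon\to0$ completes the induction.

Finally, $\hat\phi_T(f)=\hat\lambda_T(G_TF)/\hat\lambda_T(G_T)$ and $\hat L_T=\prod_t\hat\lambda_t(G_t)$, so both converge uniformly. Uniform convergence to a continuous function on a compact space implies stochastic equicontinuity. ∎

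Thus the members of a swarm may share one set of random numbers. Their parameters and mixture weights may even be chosen after the output has been inspected.

### 3.3 A Rate of Convergence

Under Assumption 2, the $e^{o(N)}$ classes can be replaced by polynomially many. This makes the following standard inequality effective.

**Lemma 2.** *Condition on $\mathcal F_{t-1}$. Let $k_\theta$ be uniformly bounded functions with $\iint k_\theta^2\le s^2$. Suppose their index set is partitioned into at most $N^K$ sets $B$ with $\iint\operatorname{osc}_Bk\le1/N$. Then, for every $p$, except with probability $4N^{-p}$,*
$$\sup_\theta|\mathbb G_t(k_\theta)|\le C\big(s\sqrt{\log N}+N^{-1/2}\log N\big).$$

**Theorem 2.** *Suppose Assumption 2 holds, together with Assumption 3 if the filter is sorted. For all $t\le T$, $p,K>0$ and $\beta\in(0,\alpha]$, there is a constant $C$ with the following properties.*

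*(a) Except with probability $CN^{-p}$, the family $\{(\theta,\hat P_{\theta,t}):\theta\in\Theta\}$ can be partitioned into at most $N^C$ sets of size at most $N^{-K}$.*

*(b) For each $h\in\mathcal H_t(\beta)$, except with probability $CN^{-p}$,*
$$\sup_\theta|\hat\phi_{\theta,t}(h)-\phi_{\theta,t}(h)|+\sup_\theta|\hat L_{\theta,t}-L_{\theta,t}|\le C\sqrt{\log N/N}.$$

*Proof.* We begin with two deterministic facts.

First, if $h\in\mathcal H_t(\beta)$, then $g_th\in C\mathcal H_t(\beta)$ and $M_t(g_th)$ is $\beta$-Hölder on $\Theta\times\mathsf X$. By Jensen's inequality, $M_t(g_th)\in C\mathcal H_{t-1}(\alpha\beta)$. It follows by induction that $\eta_{\theta,t}(g_t)$ is continuous, hence bounded below, and that $\phi_{\theta,t}(h)$ is Hölder in $\theta$, uniformly over $h\in\mathcal H_t(\beta)$.

Second, suppose Assumption 3 holds, and let $(\theta,x)$ range over a ball of radius $\delta$. The point $\psi_t(\theta,x,V)$ moves by more than $\delta^{\alpha/2}$ with probability at most $\Lambda\delta^{\alpha/2}$. Therefore
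$$\mathbb P(\psi_t(\theta,x,V)\text{ changes its level-}m\text{ cube})\le2\Lambda^m\delta^{\alpha^2/2}.\tag{4}$$

Both assertions are trivial at time $0$. Suppose they hold at time $t-1$.

For (b), write
$$\hat\eta_t(g_th)=\hat\phi_{t-1}(M_t(g_th))+N^{-1/2}\mathbb G_t(k_\theta),$$
where $k_\theta(u,v)$ is $g_th$ evaluated at $\psi_t(\theta,\hat P_{\theta,t-1}(u),v)$. The first term is handled by (b) at time $t-1$. The second is handled by (a) at time $t-1$, inequality (2) and Lemma 2. Taking ratios and products proves (b). It also shows that $\inf_\theta\hat\eta_t(g_t)\ge c$ except with probability $CN^{-p}$.

For (a), let $m$ be the least integer with $2^{-m}\le N^{-K}/2$, and put $\epsilon=N^{-K-2}$. Take a partition at time $t-1$ into at most $N^{C_1}$ sets of size at most $\delta=N^{-K_1}$, and condition on $\mathcal F_{t-1}$.

Given a piece $B$, call $j$ *irregular* if, as $\theta$ ranges over $B$, the particle $X_t^j(\theta)$ moves by more than $2^{-m}$ or its weight moves by more than $\epsilon$. In the sorted case, also call $j$ irregular if the particle changes its level-$m$ cube. By (2), (4) and Jensen's inequality, the probability of irregularity, averaged over $j$, is at most
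$$\Lambda\delta^\alpha(2^m+\epsilon^{-1})+2\Lambda^m\delta^{\alpha^2/2}.$$
Since $\Lambda^m$ is polynomial in $N$, we can choose $K_1>K$ so that this is at most $N^{-2}$. By independence, $B$ has $r$ or more irregular particles with probability at most $N^{-r}$. With $r=\lceil C_1+p\rceil$, no piece has that many, except with probability $N^{-p}$.

Subdivide each piece according to the level-$m$ cubes of its irregular particles and their weights rounded down to multiples of $\epsilon$. This multiplies the number of pieces by at most $(2^{mD}(1+\epsilon^{-1}))^r$, which is polynomial in $N$.

On a new piece, every particle moves by at most $2^{-m}$ and every weight by at most $\epsilon$. The normalized weight of any fixed set of particles therefore moves by at most $C\epsilon$. In the unsorted case, the selected label is constant outside a set of $u$ of measure $CN\epsilon$. In the sorted case the same is true of the selected cube, because no particle changes cube and at most $N$ cubes are occupied. The new size is thus at most $\delta+2^{-m}+CN\epsilon$, which is at most $N^{-K}$ for large $N$. ∎

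### 3.4 A Functional Central Limit Theorem for Sorted Filters

Let $\mu$ be a probability measure on the compact set $\mathsf X$. At each level, split $(0,1]$ into consecutive intervals of lengths $\mu(Q)$, with $Q$ running through the cubes in order. Each $u$ then determines a nested sequence of cubes whose closures shrink to a point $P_\mu(u)\in\mathsf X$. The map $P_\mu$ carries Lebesgue measure to $\mu$. For the sorted filter, $\hat P_{\theta,t}=P_{\hat\phi_{\theta,t}}$.

**Lemma 3.** *If the mass of each level-$m$ cube varies by at most $\epsilon$ over a family of measures $\mu$, then $\int_0^1\operatorname{diam}\{P_\mu(u)\}\,du\le2^{-m}+4^{mD}\epsilon$.*

Define the deterministic functions
$$k_{\theta,t}(u,v)=H_{\theta,t}(P_{\phi_{\theta,t-1}}(u),v).$$
The next theorem says that the sorted filter is uniformly equivalent to an average of independent terms.

**Theorem 3.** *Under Assumptions 2 and 3, the sorted filter satisfies, for some $c>0$,*
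$$\sup_\theta\Big|\sqrt N\,e_T(\theta)-\sum_{t=1}^T\mathbb G_t(k_{\theta,t})\Big|=O_p(N^{-c}).\tag{5}$$
*Consequently, $\sqrt N\,e_T$ converges weakly in $\ell^\infty(\Theta)$ to a centered Gaussian process with continuous paths. With $U$ uniform and $V\sim\nu$ independent, its covariance is*
$$\sum_t\operatorname{Cov}\big(k_{\theta,t}(U,V),k_{\theta',t}(U,V)\big)$$
*for multinomial resampling. For stratified resampling, $\operatorname{Cov}$ is replaced by $\mathbb E\operatorname{Cov}(\cdot,\cdot\mid U)$. The same conclusions hold for $\sqrt N(\hat L_{\theta,T}/L_{\theta,T}-1)$, with $h_{\theta,T}=g_T/\eta_T(g_T)$.*

*Proof.* The first deterministic fact in the proof of Theorem 2 shows that $h_{\theta,t}\in C\mathcal H_t(\beta)$ for some $\beta>0$. By (4), the indicator of a level-$m$ cube belongs to $2\Lambda^m\mathcal H_t(\alpha^2/2)$. We use this membership twice.

First, the cube masses under $\phi_{\theta,t}$ are Hölder in $\theta$, with a fixed exponent $\beta'$ and constant $C\Lambda^m$. If $B\subset\Theta$ has diameter $\delta$, Lemma 3 gives
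$$\int\operatorname{diam}\{P_{\phi_{\theta,t}}(u):\theta\in B\}\,du\le2^{-m}+C(4^D\Lambda)^m\delta^{\beta'}.$$
Take $m$ to be a small multiple of $\log(1/\delta)$. Then (2) yields
$$\iint\operatorname{osc}_Bk_{\theta,t}\le C\delta^c.\tag{6}$$

Second, take $m$ to be a small multiple of $\log N$, and apply Theorem 2(b) to all level-$m$ cubes. By Lemma 3, with probability tending to one,
$$\sup_\theta\int|\hat P_{\theta,t}-P_{\phi_{\theta,t}}|\,du\le2^{-m}+C(4^D\Lambda)^m\sqrt{\log N/N}\le N^{-c}.$$
By (2), $\sup_\theta\iint(\hat k_{\theta,t}-k_{\theta,t})^2\le CN^{-c\beta}$.

Now take the partition of Theorem 2(a) at time $t-1$, with $K$ large. By (2) and (6), the integrated oscillation of $\hat k_{\theta,t}-k_{\theta,t}$ on each piece is at most $1/N$. Lemma 2 gives
$$\sup_\theta|\mathbb G_t(\hat k_{\theta,t}-k_{\theta,t})|=O_p(N^{-c'}),\qquad\sup_\theta|\mathbb G_t(\hat k_{\theta,t})|=O_p(\sqrt{\log N}).$$
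The likelihood ratios in (1) are uniformly $1+O_p(\sqrt{\log N/N})$. This proves (5).

By (6), the bounded class $\{k_{\theta,t}:\theta\in\Theta\}$ has polynomial $L^2$ bracketing numbers and is $L^2$-Hölder in $\theta$. The bracketing central limit theorem for independent summands (van der Vaart and Wellner, 1996, Theorem 2.11.9) therefore gives a continuous Gaussian limit, provided the covariances converge. For multinomial resampling they do not depend on $N$. For stratified resampling they converge because the stratum averages of $\int k_{\theta,t}(\cdot,v)\,\nu(dv)$ converge to that function in $L^2$. The terms for different $t$ are independent.

For the likelihood, the martingale behind (1) has mean one and ends at $\hat L_T/L_T$. The rest of the proof is unchanged. ∎

In particular, suppose $\hat\theta_N\overset p\to\theta_0$. Then $\sqrt N\,e_T(\hat\theta_N)$ has the same normal limit as $\sqrt N\,e_T(\theta_0)$, even if $\hat\theta_N$ was computed from the same random numbers. This is the equicontinuity property on which the theory of Pakes and Pollard (1989) rests.

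### 3.5 The Exact Uniform Error of Unsorted Filters

In this subsection the filter is unsorted, resampling is multinomial, and $T\ge2$. Split
$$H_{\theta,t}(x,v)=\bar H_{\theta,t}(v)+H^\circ_{\theta,t}(x,v),\qquad \bar H_{\theta,t}(v)=\phi_{\theta,t-1}(H_{\theta,t}(\cdot,v)).$$
The second term carries the effect of the parent, and it vanishes at $t=1$. Put
$$W_t(\theta)=\mathbb G_t(\hat k_{\theta,t}-\bar H_{\theta,t}),\qquad\tau_t^2(\theta)=(\phi_{\theta,t-1}\otimes\nu)\big((H^\circ_{\theta,t})^2\big).$$
The first resampling step behaves differently from the later ones, so we group the terms as
$$Y_1=W_2,\quad\sigma_1^2=\tau_2^2,\qquad Y_2=\sum_{t\ge3}W_t,\quad\sigma_2^2=\sum_{t\ge3}\tau_t^2 .$$

The next two lemmas describe one resampling step. Let $(w_j,w_j',h_j,h_j')$, $j\le N$, be independent and identically distributed. The weights $w_j,w'_j$ lie in $[\gamma,1/\gamma]$ and have mean one, and $|h_j|,|h_j'|\le1$.

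Let $I_k$ and $I'_k$ be the $k$th intervals in the partitions of $(0,1]$ defined by the two weight sequences. Let $A(u)$ and $A'(u)$ be the labels selected by $u$. Let $D_k$ be $N$ times the difference between the right endpoints of $I_k$ and $I_k'$, and put $\Delta^2=\mathbb E(w_1-w_1')^2$. The constants in both lemmas depend only on $\gamma$.

**Lemma 4.** *Suppose $|w_1-w_1'|\le b$, where $b\ge N^{-2}$, and let $K\le N$.*

*(a) W.o.p., $\max_{k\le K}|D_k|\le Cb\sqrt K\log N$.*

*(b) For $r\ge b$ and $0<x<1$,*
$$\mathbb P\big(\#\{k\le K:|D_k|\le r\}\ge xK\big)\le CN^3\exp(-cx^4K\Delta^2/r^2).$$

**Lemma 5.** *For $0<x<1$,*
$$\mathbb P\Big(\Big|\int_0^1h_{A(u)}h'_{A'(u)}\,du-\mathbb E[w_1h_1]\,\mathbb E[w_1'h_1']\Big|>x\Big)\le CN^3\exp(-cx^{36}N\Delta^2).$$

So a shared uniform variable selects nearly independent parents once $N\Delta^2$ is at least a small power of $N$. The next two lemmas locate the parameter distance at which this happens.

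**Lemma 6.** *Suppose Assumptions 4 and 5 hold, and fix $\epsilon,K>0$. Let $|\theta-\theta'|\ge N^{-3/2+\epsilon}$ and $|s_i|,|s_i'|\le K\sqrt{\log N}$, with $s_1'=0$ unless $|\theta-\theta'|\ge N^{-1/2+\epsilon}$. Then, uniformly,*
$$\mathbb E\exp\sum_{i=1}^2\{s_iY_i(\theta)+s_i'Y_i(\theta')\}=(1+o(1))\exp\frac12\sum_{i=1}^2\{s_i^2\sigma_i^2(\theta)+s_i'^2\sigma_i^2(\theta')\}.$$

**Lemma 7.** *Suppose Assumption 4 holds. Let $Z(\theta)$ be the array of all ancestral noise paths $Z_t^j(\theta)$, and let $B$ be the ball of radius $N^{-3/2-\epsilon}$ about $\theta_0$, with $0<\epsilon<1/2$. For every $p$, uniformly over $\theta_0$ and measurable sets $\mathcal E$,*
$$\mathbb P(Z(\theta)\in\mathcal E\text{ for some }\theta\in B)\le3\,\mathbb P(Z(\theta_0)\in\mathcal E)+O(N^{-p}).$$

**Theorem 4.** *Under Assumptions 4 and 5,*
$$\sqrt{\frac N{\log N}}\ \sup_\theta|e_T(\theta)|\ \overset p\to\ \sqrt d\,\max_\theta\Gamma(\theta),\qquad
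\Gamma=\begin{cases}\sqrt{3(\sigma_1^2+\sigma_2^2)}&\text{if }2\sigma_1^2\le\sigma_2^2,\\ \sigma_1+\sqrt2\,\sigma_2&\text{otherwise.}\end{cases}$$
*Unless $\sigma_1$ and $\sigma_2$ vanish identically, $\sqrt N\,e_T$ has no tight weak limit in $\ell^\infty(\Theta)$.*

*Proof.* Elementary calculus gives two other expressions for $\Gamma$:
$$\Gamma=\max\{\sigma_1x_1+\sigma_2x_2:x_1^2\le1,\ x_1^2+x_2^2\le3\}=(1-\lambda)\sigma_1+\sqrt{3(\lambda^2\sigma_1^2+\sigma_2^2)},\tag{7}$$
where $\lambda=1\wedge\sigma_2/(\sqrt2\sigma_1)$, and $\lambda=1$ if $\sigma_1=0$.

By (1) and Hoeffding's inequality, for each $\theta$ and each $h$ with $|h|\le1$, w.o.p.,
$$|\hat\phi_{\theta,t}(h)-\phi_{\theta,t}(h)|+|\hat L_{\theta,t}-L_{\theta,t}|\le CN^{-1/2}\log N.\tag{8}$$
Hence
$$\sqrt N\,e_T=\sum_t\mathbb G_t(\bar H_{\theta,t})+Y_1+Y_2+R,$$
where $|R(\theta)|\le1$ w.o.p. for each $\theta$.

Along a fixed noise path, $H_{\theta,t}$ and $\bar H_{\theta,t}$ are built from integrals of products of the $G_s$ and $F$, with denominators bounded below. They are therefore Lipschitz in $\theta$, which has three consequences:

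- The $\sigma_i$ are continuous.
- The term $\sum_t\mathbb G_t(\bar H_{\theta,t})$ is an ordinary empirical process over a Lipschitz class, so its supremum is $O_p(1)$.
- The variables $Y_1,Y_2,R$ are functions of $(\theta,Z(\theta))$ that are $O(\sqrt N)$-Lipschitz in the first argument.

*Upper bound.* Cover $\Theta$ by $O(N^{(3/2+\epsilon)d})$ balls of radius $N^{-3/2-\epsilon}$. At each center, with $\lambda$ and $\sigma_i$ evaluated there, Lemma 6 with $s'=0$ and Chernoff's bound give
$$|\lambda Y_1+Y_2|\le\sqrt{3d(1+\epsilon)\log N}\,\Big(\sqrt{\lambda^2\sigma_1^2+\sigma_2^2}+\epsilon\Big)\tag{9}$$
except with probability $CN^{-3d(1+\epsilon)/2}$. Apply Lemma 7, the Lipschitz property and a union bound. With probability tending to one, (9) and $|R|\le1$ hold throughout every ball, up to an additive $o(1)$.

Next, cover $\Theta$ by $O(N^{(1/2+\epsilon)d})$ balls of radius $N^{-1/2-\epsilon}$. By the same Chernoff bound, with probability tending to one,
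$$|Y_1|\le\sqrt{d(1+3\epsilon)\log N}\,(\sigma_1+\epsilon)\tag{10}$$
at all their centers.

Divide one of these balls into cells of side $N^{-3}$. On each cell, the endpoints at time 1 move by $O(N^{-3})$. By Lemma 4(a), applied to one point per cell, they stay w.o.p. within $CN^{-1-\epsilon}\log N$ of those at the center. The selected labels therefore agree with those at the center outside a set of $u$ of measure $CN^{-\epsilon}\log N$. Lemma 2, with $s^2=CN^{-\epsilon}\log N$, shows that $Y_1$ varies by $o(1)$ on all the balls simultaneously.

So (10) holds on all of $\Theta$, up to $o(\sqrt{\log N})$. Write $Y_1+Y_2=(1-\lambda)Y_1+(\lambda Y_1+Y_2)$, use (7), and let $\epsilon\to0$.

*Lower bound.* We use the truncated second moment method (see Kistler, 2015). Fix an interior point $\theta_0$ and numbers $x_1,x_2\ge0$ with $x_1^2<d$ and $x_1^2+x_2^2<3d$. Put $s_i=x_i\sqrt{\log N}/\sigma_i(\theta_0)$, taking $x_i=s_i=0$ if $\sigma_i(\theta_0)=0$.

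Let $S$ be the set of points of a lattice of spacing $N^{-3/2+\epsilon}$ that lie within $N^{-\epsilon}$ of $\theta_0$. Then $|S|\asymp N^{(3/2-2\epsilon)d}$. Define
$$E_i(\theta)=\exp\{s_iY_i(\theta)-s_i^2\sigma_i^2(\theta)/2\},\qquad J=\frac1{|S|}\sum_{\theta\in S}E_1(\theta)E_2(\theta)1_{\mathcal A(\theta)},$$
where $\mathcal A(\theta)$ is the event that $|Y_i(\theta)-s_i\sigma_i^2(\theta)|\le(\log N)^{1/4}$ for $i=1,2$. On this event, $E_i(\theta)=N^{x_i^2/2+o(1)}$.

By Lemma 6, $\mathbb E[E_1E_2]\to1$, and $\mathbb E[E_1E_2\exp\{\pm(Y_i-s_i\sigma_i^2)\}]$ is bounded. Hence $\mathbb EJ\to1$.

The pairs in $\mathbb EJ^2$ are of three kinds.

- Pairs at distance at least $N^{-1/2+\epsilon}$ contribute at most $1+o(1)$, by Lemma 6.
- The other distinct pairs form a fraction $O(N^{-(1/2-2\epsilon)d})$ of all pairs. For them, bound $E_1(\theta')$ by $N^{x_1^2/2+o(1)}$ and apply Lemma 6 to the remaining three factors.
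- The diagonal contributes at most $N^{(x_1^2+x_2^2)/2+o(1)}/|S|$.

For small $\epsilon$, the last two contributions vanish, so $J\overset p\to1$. With probability tending to one, some $\theta\in S$ therefore satisfies $\mathcal A(\theta)$. At that point,
$$Y_1+Y_2=(x_1\sigma_1(\theta_0)+x_2\sigma_2(\theta_0)+o(1))\sqrt{\log N}.$$
Optimizing over $x_1$, $x_2$ and $\theta_0$ with (7) finishes the proof. ∎

The constant $\Gamma$ is the ground state of a two-level generalized random energy model (Derrida, 1985). The first resampling step distinguishes about $N^{d/2}$ parameter values, and the later steps distinguish about $N^{3d/2}$.

### 3.6 Uniformity in Time

Real-time forecasting calls for bounds that do not deteriorate with $T$. Consider the *coin model*
$$\mathsf X=\{-1,1\},\quad\psi_t(\theta,x,v)=xv,\quad g_t(\theta,x)=\tfrac12(1+\theta x),\quad f(\theta,x)=x,\quad\Theta=[\tfrac14,\tfrac12],$$
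where $\nu$ is uniform on $\{-1,1\}$. Its states are independent, so its filter forgets in one step. After relabeling the states as $1/3$ and $2/3$, it satisfies Assumptions 1–6.

If $\bar X$ is the average of the particles at time $T$, then
$$e_T(\theta)=\frac{(1-\theta^2)\bar X}{1+\theta\bar X}.\tag{11}$$
In particular, $\mathbb Ee_T(\theta)^2\le4/N$ for every $\theta$ and $T$.

**Theorem 5.** *(a) Under Assumption 6, the sorted filter satisfies*
$$\lim_{N\to\infty}\ \sup_T\ \mathbb E\sup_\theta|e_T(\theta)|=0 .$$
*(b) In the coin model, the unsorted multinomial filter satisfies, for some $c>0$,*
$$\lim_{N\to\infty}\ \inf_{T\ge e^N}\ \mathbb P\Big(\sup_\theta|e_T(\theta)|\ge c\Big)=1 .$$

*Proof of (a).* We use the window argument of Del Moral and Guionnet (2001). Fix $n$, put $s=(T-n)\vee0$, and compare $\hat\phi_{\theta,T}(f)$ with the exact filter started from $\hat\phi_{\theta,s}$.

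Telescope the numerator and denominator as in (1). The difference is at most $\gamma^{-n}$ times a sum of at most $2n$ terms $N^{-1/2}|\mathbb G_t(k)|$, where
$$k(u,v)=H(\theta,P_\mu(u),v),\qquad\mu=\hat\phi_{\theta,t-1}.$$
Each $H$ is deterministic, is bounded by one, and has mean modulus at most $C_n\delta^{\alpha^n}$.

By Lemma 3, the set of *all* pairs $(\theta,P_\mu)$ splits into finitely many sets of size at most $\delta$: it suffices to round $\theta$ and the cube masses at a fixed level. Apply the variance bound to a representative and to the oscillation on each set, and use (2). This gives
$$\mathbb E\sup_{\theta,\mu}N^{-1/2}|\mathbb G_t(k)|\le C_n\delta^{\alpha^n}+C_\delta N^{-1/2},$$
uniformly in $t$ and $T$. Let $N\to\infty$ and then $\delta\to0$. Finally let $n\to\infty$ and use Assumption 6.

*Proof of (b).* Fix two parameters at distance $\delta>0$. Let $q_t$ be the measure of the set on which their parent maps at time $t$ differ. Given $\mathcal F_t$, the pairs $(X_{t+1}^j(\theta),X_{t+1}^j(\theta'))$ are independent. In each pair the first member is a fair sign and, independently, the second differs from it with probability $q_t$. Hence $q_t$ is a Markov chain.

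Apply Lemma 5 with $w=1+\theta X$ and $h=X$, and likewise for $\theta'$. Here $\Delta^2\ge q_t/4$, the integral equals $1-2q_{t+1}$, and the product of means is $\theta\theta'\le1/4$. With $x=1/4$ we obtain
$$\mathbb P(q_{t+1}<1/4\mid q_t)\le CN^3e^{-cNq_t}.\tag{12}$$

For large $N$, from any state, the chain enters $[1/4,1]$ within three steps with probability at least $\delta e^{-N^{2/3}}$. This follows from three observations.

1. Suppose $q_t<N^{-2}$. With probability at least $1/8$, the two systems agree and their first two particles are $1$ and $-1$. The first endpoint is then $(1+\theta)/(N(1+\theta\bar X))$, whose derivative in $\theta$ is at least $cN^{-2}$. So $q_{t+1}\ge c\delta N^{-2}$.
2. With probability $q_t$, the first particles disagree. In that case $q_{t+1}\ge1/(3N)$.
3. Suppose $q_t\ge N^{-2}$. Then $q_{t+1}\ge1/4$ with probability at least $\frac12N^{-3\sqrt N}$. For $q_t\ge N^{-1/2}$ this follows from (12). At $q_t=N^{-1/2}$, with probability at least $1/2$, we have $q_{t+1}\ge1/4$ and at most $2\sqrt N$ disagreements. Lowering $q_t$ to any value in $[N^{-2},N^{-1/2}]$ multiplies the probability of each such outcome by at least $N^{-3\sqrt N}$.

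By (12), the chain leaves $[1/4,1]$ with probability at most $e^{-8aN}$ per step, for some $a\in(0,1/10]$. Take $M=\lceil e^{aN}\rceil$ equally spaced parameters and $n=\lceil e^{2aN}\rceil$. For $T\ge e^N$, consider the $n$ steps ending at time $T-1$. Each pair satisfies
$$\mathbb P(q_{T-1}<1/4)\le\exp\Big(-\frac{\lfloor n/3\rfloor e^{-N^{2/3}}}{4M}\Big)+ne^{-8aN}=o(M^{-2}).$$
Also $M^2(3/4)^N\to0$. Thus, with probability tending to one, the $M$ sign vectors $(\hat P_{\theta,T-1}(U_T^j))_{j\le N}$ are distinct.

By the Sauer–Shelah lemma (Sauer, 1972), $e^{aN}$ distinct sign vectors realize every sign pattern on some set $\mathcal J$ of at least $a'N$ coordinates, where $a'>0$ depends only on $a$. Choose the first parameter whose vector agrees with $(V_T^j)$ on $\mathcal J$. Its particles with labels in $\mathcal J$ all equal $1$. The others are conditionally independent fair signs, because the choice did not involve their noise variables. Hence $\bar X\ge a'/2$ with probability tending to one, and (11) gives $e_T(\theta)\ge a'/4$. ∎

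## 4. Examples

**Stochastic volatility.** Brown (2020) uses $x_t=\varphi x_{t-1}+\sigma v_t$ with standard normal noise and a stationary start, and $y_t\mid x_t\sim\mathcal N(0,\beta^2e^{x_t})$. His ranges are $\varphi\in[0.5,0.99]$ and $\sigma\in[0.5,2]$. We restrict $\beta$ to $[\beta_0,1]$ with $\beta_0>0$, assume that $y_t\ne0$, and use his truncated test function $\beta^2e^{\varphi x+\sigma^2/2}1\{|x|\le M\}$. The weights are bounded, and Assumption 1 is immediate.

In the coordinate $\xi=1/(1+e^{-x})\in[0,1]$, the transition is
$$\psi(\theta,\xi,v)=\frac{\xi^\varphi e^{\sigma v}}{\xi^\varphi e^{\sigma v}+(1-\xi)^\varphi}.$$
This is $\frac12$-Hölder in $(\theta,\xi)$, with an integrable constant $Ce^{C|v|}$. The weight is also $\frac12$-Hölder. The transition density at $\xi'\in(0,1)$ is at most $C/(\xi'(1-\xi'))$, which controls both the dyadic boundaries and the two jumps of the test function. Assumptions 2 and 3 follow, so Theorems 1–3 apply.

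**Finite state spaces.** Suppose the transition probabilities, the positive weights and the test function are Lipschitz in $\theta$, and transitions are simulated by inversion. A simulated transition changes within a ball of radius $\delta$ with probability $O(\delta)$. Label the states by fractions with an odd denominator. Assumptions 1–3 then hold, although the simulated paths jump as $\theta$ moves.

**The coin model.** Here $h_{\theta,T}(x)=(1-\theta^2)x$, and $h_{\theta,t}=0$ for $t<T$. So $\tau_T^2=(1-\theta^2)^3$. The limit in Theorem 4 is $(15/16)^{3/2}$ for $T=2$, and $\sqrt3\,(15/16)^{3/2}$ for every $T\ge3$.

## 5. Conclusion

The discontinuity caused by resampling does not obstruct uniform consistency. For the unsorted filter it does obstruct a functional central limit theorem, and it can obstruct consistency that is uniform in both the parameter and time. Sorting restores both properties in any state dimension, without smoothing the estimator.

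The results assume bounded weights and test functions, and they do not cover systematic resampling. The failure in Theorem 5(b) is proved for one model only.

## Appendix

### A.1 Counting Lemmas

*Proof of Lemma 1.* The sequence $a_k=(N/\epsilon)\sum_{j\le k}(p_j-q_j)$ has total variation at most $N\epsilon$. Put $m_0=0$, and let $m_k-m_{k-1}$ be $a_k-m_{k-1}$ rounded toward zero. Then $|a_k-m_k|<1$, and
$$|m_k-m_{k-1}|+|a_k-m_k|=|a_k-m_{k-1}|\le|a_{k-1}-m_{k-1}|+|a_k-a_{k-1}|.$$
Summing gives $\sum_k|m_k-m_{k-1}|\le N\epsilon$. The number of such integer sequences is at most $\epsilon^{-N\epsilon}(\sum_{n\in\mathbb Z}\epsilon^{|n|})^N=e^{N\rho(\epsilon)}$. Classify $p$ by its sequence $(m_k)$. ∎

*Proof of Lemma 2.* For a representative $\theta_B$ and any $\theta\in B$,
$$|\mathbb G_t(k_\theta)|\le|\mathbb G_t(k_{\theta_B})|+|\mathbb G_t(\operatorname{osc}_Bk)|+2N^{-1/2}.$$
Apply Bernstein's inequality to both random terms, with failure probability $2N^{-K-p}$ each, and sum over $B$. ∎

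*Proof of Lemma 3.* Each of the $2^{mD}$ endpoints at level $m$ stays in an interval of length $2^{mD}\epsilon$. Outside the union of these intervals, $u$ selects the same cube for every $\mu$. ∎

*Proof of Lemma 7.* An array of noise paths and a parameter value determine interval endpoints at each time. Call the array *unstable* if, with the array held fixed, replacing $\theta_0$ by some $\theta\in B$ moves an endpoint by more than $\zeta=\gamma/(2N^2T)$.

The array $Z(\theta_0)$ is stable w.o.p. To see this, fix $\theta\in B$ and apply Lemma 4(a), conditionally on $\mathcal F_{t-1}$, to the weights $G_t(\theta_0,Z_t^j(\theta_0))$ and $G_t(\theta,Z_t^j(\theta_0))$, each divided by its conditional mean. With $b=CN^{-3/2-\epsilon}$, the endpoints move by $O(N^{-2-\epsilon}\log N)$. A net of mesh $N^{-3}$ and the Lipschitz condition extend this to all of $B$.

Now condition on all the $V_t^j$. A table of ancestor labels determines an array. Call the table *admissible* if every $U_t^j$ lies within $\zeta$ of the interval that $\theta_0$ assigns to the prescribed ancestor in that array. Each such interval has length $p_t^j\ge\gamma/N$. So a given table is admissible with probability at most
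$$\prod_{t,j}(p_t^j+2\zeta)\le\Big(1+\frac1{NT}\Big)^{NT}\prod_{t,j}p_t^j\le3\prod_{t,j}p_t^j .$$
The last product is the probability that the filter at $\theta_0$ uses this table.

Let $\theta\in B$. If $Z(\theta)$ is stable, its table is admissible. If it first becomes unstable at time $s$, keep its first $s$ generations and continue with the filter at $\theta_0$. This yields an admissible table whose array is unstable. The event in the lemma therefore implies that some admissible table has an array that is unstable or lies in $\mathcal E$. Sum over these tables and integrate over the $V_t^j$. ∎

### A.2 One Resampling Step

*Proof of Lemma 4.* Let $S_k$ and $S_k'$ be the partial sums of the weights, and put $\varrho=S_N/S_N'$. Then $D_k=(N/S_N)(S_k-\varrho S_k')$.

By Hoeffding's inequality, w.o.p. $|S_k-S_k'|\le b\sqrt k\log N$ for all $k$. Hence $|\varrho-1|\le CbN^{-1/2}\log N$, and (a) follows.

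For (b), we may assume $\Delta>0$. Bernstein's inequality gives $|\varrho-1|\le\gamma\Delta/2$ except with probability $2e^{-cN\Delta/b}$. This is within the claimed bound because $\Delta\le b\le r$. Rounding $\varrho$ toward one on a grid of mesh $N^{-3}$ changes $S_k-\varrho S_k'$ by at most $Cr$. At the cost of a factor $CN^3$, we may therefore treat $\varrho$ as fixed.

Now $S_k-\varrho S_k'$ is a random walk whose increments are bounded by $2b$ and have standard deviation at least $\Delta/2$. By the Berry–Esseen theorem, from any starting point it lies in $[-Cr,Cr]$ after $k$ steps with probability at most $Cr/(\Delta\sqrt k)$. Its expected number of visits in $n$ steps is thus at most $xn/4$ if $n=\lceil C'r^2/(x\Delta)^2\rceil$.

If $n>K$, the claimed bound is trivial. Otherwise, cover $\{1,\dots,K\}$ by at most $2K/n$ segments of length $n$. Azuma's inequality bounds the probability of $xK$ visits by $\exp(-cx^2K/n)$. ∎

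The proof of Lemma 5 needs a renewal estimate that is uniform over all weight distributions, including lattice ones.

**Lemma 8.** *Let $(w_i,h_i)$ be independent and identically distributed, with $w_i\in[\gamma,1/\gamma]$ and $|h_i|\le2$. Let $S_i$ be the partial sums of the weights, and put $\Phi(u)=\mathbb E\sum_{i\le\ell}h_i1\{S_{i-1}<u\le S_i\}$. Then*
$$\|\Phi\|_{L^1}\le C\ell^{3/4}+\ell\,|\mathbb E[w_1h_1]|.$$

*Proof.* Subtracting $\mathbb E[wh]/\mathbb Ew$ from $h$ accounts for the last term, so assume $\mathbb E[wh]=0$. Put
$$\chi(\xi)=\mathbb Ee^{\mathrm i\xi w},\qquad\Sigma(\xi)=\sum_{k=0}^{\ell-1}\chi(\xi)^k,\qquad a(\xi)=\frac{\mathbb E[h(e^{\mathrm i\xi w}-1)]}{\mathrm i\xi}.$$
The Fourier transform of $\Phi$ is $a\Sigma$.

By the Cauchy–Schwarz inequality, $|a|^2\le C(1-\operatorname{Re}\chi)/\xi^2$. For $|\xi|\le\gamma$, the centering gives $|a|^2\le C\xi^2\le C(1-\operatorname{Re}\chi)$. Thus $|a|^2\le C|1-\chi|/(1+\xi^2)$ everywhere. Since $|(1-\chi)\Sigma|\le2$, we get $|a\Sigma|^2\le C|\Sigma|/(1+\xi^2)$.

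By Jensen's inequality,
$$\int\frac{|\Sigma|^2}{1+\xi^2}\,d\xi\le\mathbb E\int\frac{|\sum_{k<\ell}e^{\mathrm i\xi S_k}|^2}{1+\xi^2}\,d\xi=\pi\,\mathbb E\sum_{j,k<\ell}e^{-|S_j-S_k|}\le C\ell .$$
Plancherel's theorem and the Cauchy–Schwarz inequality now give $\|\Phi\|_{L^2}^2\le C\sqrt\ell$. As $\Phi$ is supported in $[0,\ell/\gamma]$, the claim follows. ∎

*Proof of Lemma 5.* It suffices to bound the probability of an error larger than $Cx$, and we may assume $x^{36}N\ge1$. By Hoeffding's inequality, $\int h'_{A'(u)}du$ is within $x$ of $\mathbb E[w'h']$ except with probability $Ce^{-cx^2N}$. After centering $h$, we may therefore assume that $\mathbb E[wh]=0$ and $|h|\le2$.

Put $\ell=\lceil x^{-4}\rceil$ and $m=\ell^4$. Divide the labels into consecutive blocks of length $m$. A final short block contributes $O(m/N)=O(x)$. Let $\mathcal M$ record the unordered contents of each block. Given $\mathcal M$, the orders within blocks are independent and uniform. The intervals $J_b$ and $J_b'$ that block $b$ occupies in the two partitions are determined by $\mathcal M$.

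Reordering one block changes the integral by at most $Cm/N$. By McDiarmid's inequality, the integral is within $x$ of its conditional mean except with probability $2e^{-cx^2N/m}$. If $u$ selects different blocks in the two partitions, the two factors of the integrand are conditionally independent. The absolute conditional mean is therefore at most
$$2\sum_b|J_b\cap J_b'|+\int_0^1\big|\mathbb E[h_{A(u)}\mid\mathcal M]\big|\,du .\tag{13}$$

If $J_b$ meets $J_b'$, then $|D_k|\le Cm$ throughout block $b$. By Lemma 4(b), the first term of (13) is at most $Cx$ except with probability $CN^3\exp(-cx^4N\Delta^2/m^2)$. Since $m\le16x^{-16}$, this has the required form.

For the second term, lay out the items of block $b$ from the origin as a step function with widths $w_j$ and heights $h_j$. Let $m\Xi_b$ be the $L^1$ norm of its conditional mean given $\mathcal M$. The $\Xi_b$ are bounded, independent and identically distributed. Up to $O(x)$, the second term is at most $C$ times their average. By Hoeffding's inequality, it remains to prove $\mathbb E\Xi_1\le Cx$.

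Cut the block into $\ell^3$ runs of length $\ell$. Consider the run that begins when $n$ items remain, and condition on $\mathcal M$ and the earlier items. The starting position of the run is known, and its items are drawn without replacement from the remaining ones. This is within total variation distance $1\wedge(\ell^2/n)\le\ell/\sqrt n$ of drawing with replacement.

Apply Lemma 8 to the empirical law of the remaining items. Unconditionally they are $n$ independent draws, so their average of $wh$ has expected absolute value at most $C/\sqrt n$. The run thus contributes at most $C(\ell^{3/4}+\ell^2/\sqrt n)$ to $m\,\mathbb E\Xi_1$. Summing over $n=\ell,2\ell,\dots,m$ gives
$$\mathbb E\Xi_1\le C(\ell^{15/4}+\ell^3)/\ell^4\le Cx .\qquad∎$$

### A.3 Two Filters at Nearby Parameters

*Proof of Lemma 6.* We may assume $\epsilon\le1/8$. Put $\delta=|\theta-\theta'|$.

Given $\mathcal F_{t-1}$, the pairs of particles at time $t$ are independent and identically distributed. Divide their weights by the conditional means, and let $\Delta_t^2$ be the conditional mean square difference. Say that the filters are *decoupled at time $t$* if, for all functions $h,h'$ bounded by one, w.o.p.,
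$$\int_0^1h(\hat P_{\theta,t}(u))\,h'(\hat P_{\theta',t}(u))\,du=\phi_{\theta,t}(h)\,\phi_{\theta',t}(h')+O(N^{-c}).\tag{14}$$

*Step 1: decoupling persists.* Suppose $N\Delta_t^2\ge N^a$ w.o.p. for some $a>0$. Then Lemma 5 with $x=N^{-a/72}$, together with (8), gives (14).

Conversely, suppose (14) holds. Expand the square in $\Delta_{t+1}^2$, apply (14) for each value of the shared noise $v$, and integrate over $v$. Up to $o(1)$, the two parents may then be replaced by independent draws from the exact filters. Assumption 5 gives $\Delta_{t+1}^2\ge\kappa/2$ w.o.p. So filters that are decoupled once remain decoupled.

*Step 2: the first resampling.* By Assumptions 4 and 5, the rescaled weights at time 1 differ by at most $b=C\delta$, and $\Delta_1\ge c\delta$. If $\delta\ge N^{-1/2+\epsilon}$, the filters are therefore decoupled from time 1.

*Step 3: the second resampling.* It remains to treat $N^{-3/2+\epsilon}\le\delta\le N^{-1/4}$. Put $n=\lfloor(N-1)\wedge\delta^{-1}\rfloor$ and $r=\delta\sqrt n\,N^{-\epsilon/2}$. Then $r\ge b$ for large $N$, and $nr\ge cN^{\epsilon/2}$.

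Call $k\le n$ a *break* if
$$\|G_2(\theta,(V_1^k,\cdot))-G_2(\theta,(V_1^{k+1},\cdot))\|_{L^2(\nu)}\ge c_1 .$$
By Assumption 5 and the inequality $\phi_1\le\eta_1/\gamma$, the squared norm has mean at least $2\kappa\gamma^2$. For small $c_1$, each $k$ is therefore a break with probability bounded below. These events are independent for odd $k$, so there are at least $cn$ breaks w.o.p.

By Lemma 4(b), w.o.p. at least $cn/2$ breaks have $|D_k|>r$. By Lemma 4(a), w.o.p. $\max_{k\le n}|D_k|\le C\sqrt\delta\log N<\gamma$.

Every interval has length at least $\gamma/N$. So, for $u$ between the two $k$th right endpoints, one filter selects particle $k$ and the other selects particle $k+1$. These sets of $u$ are disjoint and have lengths $|D_k|/N$.

Both filters have the same noise paths at time 1. Their conditional mean weights at time 2 therefore differ by $O(\delta)$, as do $G_2(\theta,\cdot)$ and $G_2(\theta',\cdot)$. On the set of $u$ belonging to a break, the two rescaled weights at time 2 consequently differ by at least $c_1/2$ in $L^2(\nu)$. Hence $N\Delta_2^2\ge cnr\ge cN^{\epsilon/2}$ w.o.p., and the filters are decoupled from time 2.

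*Step 4: the Laplace transform.* Write the exponent in the lemma as $\sum_t\xi_t$, where $\xi_t$ is a linear combination of $W_t(\theta)$ and $W_t(\theta')$. Put $\Psi_t=\log\mathbb E[e^{\xi_t}\mid\mathcal F_{t-1}]$. Conditionally, $\xi_t$ is a sum of $N$ independent centered terms of size $O(\sqrt{\log N/N})$. Therefore
$$0\le\Psi_t\le C\log N,\qquad\Psi_t=\tfrac12\operatorname{Var}(\xi_t\mid\mathcal F_{t-1})+o(1).$$

By (8), the conditional variance of $W_t$ is $\tau_t^2+O(N^{-1/3})$ w.o.p. Whenever both parameters appear in $\xi_t$, Steps 1–3 show that the filters are decoupled at time $t-1$. Since $H^\circ_{\theta,t}(\cdot,v)$ is centered for each $v$, (14) makes the conditional covariance $O(N^{-c})$ w.o.p. Thus, w.o.p., $\sum_t\Psi_t$ is within $o(1)$ of the claimed exponent.

Finally, $\exp\sum_t(\xi_t-\Psi_t)$ has mean one, and its second moment is at most $N^C$ by Hoeffding's lemma. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to $\mathbb E\exp\sum_t\xi_t$. ∎
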